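# Optimal Signal Strength for Specifying Linear, Nonlinear and Interactive Effects of Unbounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the high-dimensional model of Dong, Ge, Li and Su (2026), in which covariates on the real line act linearly, nonlinearly or through pairwise interactions. The eigenvalue condition in their selection theorem turns out to fail, for every design, whenever a nonlinear or interactive effect is present. We construct a two-step procedure that recovers the full specification without this condition, without an irrepresentable condition, and without lower bounds on individual series coefficients. With sub-Gaussian errors, the number of covariates $P$ need only satisfy $\log P=o(n)$. For each kind of effect we determine the required signal strength from the tails of the covariates, and prove a lower bound that matches it up to a constant. The thresholds are powers of $n$ under Student tails and logarithmic under Gaussian tails. Purely linear effects admit $\sqrt n$-normal estimators, whereas the slope of a variable that also acts nonlinearly has a strictly slower minimax rate.

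## 1 Introduction

A regression with many candidate covariates raises two questions: which variables matter, and in what form they enter. Dong, Ge, Li and Su (2026), henceforth DGLS, address both in a model with linear terms, square-integrable univariate terms and square-integrable pairwise interactions. Their Specification LASSO expands the unknown functions in $K_n\to\infty$ Hermite functions. Their Theorem 4.1 asserts selection consistency for polynomially many covariates. It assumes an irrepresentable condition, a lower bound on every active Hermite coefficient, and a lower bound on the eigenvalues of the active Gram matrix.

Because the covariates range over $\mathbb R$, the three kinds of effect differ only in their behaviour at infinity. Throughout, $\chi:\mathbb R\to[0,1]$ is a smooth function equal to one on $[-1,1]$ and zero outside $[-2,2]$.

**Example 1.1.** The linear effect $\alpha x$ and the nonlinear effect $\alpha x\chi(x/T)$ agree on $[-T,T]$. Only observations with $|x|>T$ can separate them.

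**Example 1.2.** The univariate effect $m(x)$ and the interaction $m(x)\chi(y/U)$ agree when $|y|\le U$. If $m$ is concentrated near $x=T$, separating them requires observations that are extreme in both coordinates.

The difficulty of specification must therefore depend on the tails of the design. This paper determines that dependence.

**Literature Review**

Huang, Horowitz and Wei (2010) select additive components by the adaptive group LASSO. Zhang, Cheng and Liu (2011) and Li, Wang and Nettleton (2019) also separate linear from nonlinear components. Lin and Zhang (2006), Radchenko and James (2010) and Park, Kim and Kim (2026) select interactions.

Optimal conditions for nonparametric selection were obtained by Comminges and Dalalyan (2012) and Butucea and Stepanova (2017), in white noise or with a known design. The closest result for dependent random designs is due to Wahl (2014). For a fixed number of $l$-smooth additive components on $[0,1]$, he essentially attains the signal strength $(\log P/n)^{1/2}+(\sqrt{\log P}/n)^{2l/(4l+1)}$. This theory concerns compact domains, as does the recent estimation theory of Ferrere, Gamboa and Loubes (2026). Examples 1.1 and 1.2 do not arise there.

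On the real line, Comte and Genon-Catalot (2020) treat univariate Hermite regression as a partly inverse problem and observe that the inverse Gram matrix grows with its dimension. Proposition 4.1 applies their observation to the present model. Identification at infinity, with rates that depend on tails, is familiar from Chamberlain (1986), Andrews and Schafgans (1998) and Khan and Tamer (2010). Our tests use linear estimators with a computed worst-case bias, an idea from Donoho (1994) and Armstrong and Kolesár (2018). Our lower bounds use random-sign mixtures as in Ingster and Suslina (2003).

We make three contributions. First, we prove selection consistency in the DGLS model, with nonlinear and interactive effects present, when the only design condition is a lower bound on low-dimensional densities. Second, we find the minimax signal strength for all three kinds of effect, with no logarithmic gap. Two of the thresholds contain a term that measures confusion between functional forms and does not involve $P$. Third, we show that $\sqrt n$-normality holds for purely linear variables and is unattainable for variables that also act nonlinearly.

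Sections 2 and 3 present the model and the procedure. Section 4 states the theorems, Section 5 evaluates the thresholds, and Section 6 concludes. The Appendices contain the proofs.

## 2 Model Setup

### 2.1 The Model

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in\mathbb R^P\times\mathbb R$, where $P\ge3$, $Y=f(X)+\epsilon$ and
$$
f(x)=\theta+\sum_j\alpha_jx_j+\sum_jm_j(x_j)+\sum_{j<k}m_{jk}(x_j,x_k).\tag{1}
$$
Here $m_j\in L^2(\mathbb R)$ and $m_{jk}\in L^2(\mathbb R^2)$, and we set $m_{kj}(y,x)=m_{jk}(x,y)$. The decomposition is unique, because an additive function in $L^2(\mathbb R^2)$ and an affine function in $L^2(\mathbb R)$ must vanish. The *specification* consists of
$$
\mathbf L=\{j:\alpha_j\ne0\},\qquad\mathbf R=\{j:m_j\ne0\},\qquad\mathbf S=\{(j,k):j<k,\ m_{jk}\ne0\}.
$$
Let $\mathbf Q$ be the set of variables appearing in any of these sets.

The symbol $\|\cdot\|$ denotes the Euclidean, Lebesgue $L^2$ or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Thus $\|m_j\|$ and $\|m_{jk}\|$ are the Euclidean norms of the Hermite coefficient sequences. We write $\mathbf Y$, $\boldsymbol\epsilon$ and $g(\mathbf X)$ for vectors of sample values.

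### 2.2 Parameterization

For $g$ on $\mathbb R^d$, $d\in\{1,2\}$, put
$$
\|g\|_{(l)}^2=\int\Big\{(1+|x|^{2l})g^2+\sum_{k\le d}(\partial_k^lg)^2\Big\}dx .
$$
This norm dominates the Sobolev $H^l$ norm up to a constant. Fix integers $1\le l_1\le l_2$ with $l_2\ge2$, and define
$$
N(f)^2=\sum_j\|m_j\|_{(l_1)}^2+\sum_{j<k}\|m_{jk}\|_{(l_2)}^2 .
$$
For a set $A$ of variables, $\mathcal F_A$ is the space of functions (1) that depend only on $x_A$ and have $N(f)<\infty$.

For $T\in\{1,2,4,\dots\}$, let $\mathcal V_T$ consist of the functions that vanish outside $[-T,T]$ and are polynomials of degree below $l_2$ on each cell $[i/T,(i+1)/T)$. These spaces are nested, and $\dim\mathcal V_T=2l_2T^2$. Finally, put $\mathbb I=(-1/2,1/2]$ and $\ell=\log P$.

## 3 Estimation

The procedure uses $l_1,l_2$, the constants $z,K_0,Q,B$ of Assumptions 1 and 2 below, and a tuning parameter $t\ge1$. It needs neither the error variance nor any knowledge of the design distribution.

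### 3.1 Testing a Contrast

A *contrast* is a linear map $D$ from $\mathcal F_A$ to $\mathbb R$, $L^2(\mathbb R)$ or $L^2(\mathbb R^2)$. Let $\bar T$ be the largest power of two not exceeding $n$. Consider linear maps $W$ from $\mathbb R^n$ to $\mathbb R$, $\mathcal V_{\bar T}$ or $\mathcal V_{\bar T}\otimes\mathcal V_{\bar T}$, respectively. With $G=W^*W$, define
$$
b(W)=\sup_{g\in\mathcal F_A,\ N(g)\le B}\|Wg(\mathbf X)-Dg\|,\qquad
r_t(W)^2=b(W)^2+\sqrt t\,\|G\|_F+t^{2/z}\|G\|.\tag{2}
$$
Let $\widehat W$ minimize this strictly convex criterion, and call $r_t(D)=r_t(\widehat W)$ the *radius* of $D$. Both depend on the data only through the covariates. Estimate the error variance by
$$
\widehat\sigma_A^2=\frac1n\min_{g\in\mathcal F_A}\big\{\|\mathbf Y-g(\mathbf X)\|^2+\sqrt n\,N(g)^2\big\}.
$$
We say that $D$ is *detected in $A$ at level $t$* if its radius is finite and
$$
\Gamma:=\|\widehat W\mathbf Y\|^2-\widehat\sigma_A^2\operatorname{tr}(\widehat W^*\widehat W)>C_0\,r_t(D)^2,
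$$
where $C_0$ is the constant in Lemma A.1.

### 3.2 Step 1: Variable Selection

For $j\in A$, consider the contrasts
$$
D_j^0f=12\int_{\mathbb I^A}x_jf(x)\,dx,\qquad
D_j^1f=m_j+\sum_{k\ne j}\int_{\mathbb I}m_{jk}(\cdot,y)\,dy,\qquad
D_{jk}^2f=m_{jk}\quad(k\in A\setminus\{j\}).
$$
All of them vanish if variable $j$ is irrelevant. Call $j$ *flagged in $A$* if at least one is detected at level $t_1=t+Q\ell$.

A set $A$ with $|A|\le Q$ *passes* if, for every $A'$ with $|A'|\le Q$, no $j\in A'\setminus A$ is flagged in $A\cup A'$. Let $\widehat{\mathbf Q}$ be a smallest passing set, or the empty set if none passes.

### 3.3 Step 2: Model Specification

In $A=\widehat{\mathbf Q}$, test each contrast $\alpha_j$, $m_j$ and $m_{jk}$ at level $t$. The detected contrasts define $\widehat{\mathbf L},\widehat{\mathbf R},\widehat{\mathbf S}$. The corresponding values of $\widehat W\mathbf Y$ define $\widehat\alpha_j,\widehat m_j,\widehat m_{jk}$.

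***Remark.*** Step 1 pays for the search over $P$ variables but does not separate functional forms. Step 2 separates the forms and pays nothing for $P$. The procedure solves $O(P^{2Q})$ finite-dimensional convex programs.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** $E(\epsilon\mid X)=0$, $\operatorname{Var}(\epsilon\mid X)=\sigma^2>0$, and $E\{\exp(|\epsilon/K_0|^z)\mid X\}\le2$ for some $z\in(0,2]$. Moreover, $\tau:=\ell^{2/z}=o(n)$.

***Remark.*** This is the exponential-type tail condition of DGLS, imposed conditionally on $X$. Every polynomial growth rate of $P$ is allowed.

**Assumption 2.** $|\mathbf Q|\le Q$ and $N(f)\le B$ for fixed $Q$ and $B$.

***Remark.*** This is the smoothness condition of DGLS, with their condition on the sections of $m_{jk}$ taken in integrated form. They require $l_2\ge3$. If the univariate terms are smoother than the interactions, the upper bounds below apply with $l_1=l_2$.

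**Assumption 3.** There are $c_0>0$ and a positive, even probability density $p$, nonincreasing on $[0,\infty)$, such that the law of $X_A$ dominates $c_0\prod_{j\in A}p(x_j)\,dx_A$ whenever $|A|\le2Q$.

***Remark.*** No upper bound or moment condition is imposed. The assumption holds for every centred Gaussian design whose covariance submatrices of order $2Q$ have eigenvalues bounded away from zero and infinity. Such designs can violate the irrepresentable condition (Zhao and Yu, 2006). Discrete covariates are not covered.

Constants $c,C$ may depend on the fixed quantities in these assumptions, but not on $n,P,t$ or $f$.

### 4.2 Selection Consistency

We first describe the scope of the earlier theorem. Let $\mathbf V_{11}$ be the sample or population Gram matrix of the active DGLS dictionary, which is built from the Hermite functions $\phi_0,\dots,\phi_{K-1}$.

**Proposition 4.1.** *For every design, $\lambda_{\min}(\mathbf V_{11})\le\sqrt{2/K}$ if $\mathbf R\ne\emptyset$, and $\lambda_{\min}(\mathbf V_{11})\le2/K$ if $\mathbf S\ne\emptyset$.*

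***Remark.*** Theorem 4.1 of DGLS requires both $K_n\to\infty$ and $\lambda_{\min}(\mathbf V_{11})>c$. As stated, it therefore covers only linear models.

To define the thresholds, take a power of two $V$ and put
$$
T_q=2^qV,\qquad U_q=4^{-l_2q}V,\qquad
\Psi(V)^2=\sum_{q\ge0:\ U_q\ge1}\left\{\frac{T_q^{2l_2+1}}{p(T_q)\,p(U_q)}\right\}^2.\tag{3}
$$
Note that $T_q^{2l_2}U_q=V^{2l_2+1}$ for all $q$. Let $T_L,T_R,T_S,V_R$ be the largest powers of two satisfying
$$
\begin{aligned}
np(T_L)&\ge T_L^{2l_1},& np(T_R)&\ge T_R^{2l_1}\big(\tau+T_R\sqrt\ell\big),\\
n&\ge\Psi(V_R),& np(T_S)^2&\ge T_S^{2l_2}\big(\tau+T_S^2\sqrt\ell\big).
\end{aligned}\tag{4}
$$
All four exist for large $n$ and tend to infinity. Set
$$
\rho_L=\sqrt{\tau/n}+T_L^{-l_1-3/2},\qquad
\rho_R=T_R^{-l_1}+V_R^{-l_2-1/2},\qquad
\rho_S=T_S^{-l_2}.\tag{5}
$$
The second terms of $\rho_L$ and $\rho_R$ correspond to Examples 1.1 and 1.2.

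**Definition 4.1.** The class $\mathcal M(a_L,a_R,a_S)$ consists of all $f$ satisfying Assumption 2 with $|\alpha_j|\ge a_L$ on $\mathbf L$, $\|m_j\|\ge a_R$ on $\mathbf R$, and $\|m_{jk}\|\ge a_S$ on $\mathbf S$.

**Theorem 4.2 (Selection Consistency).** *Under Assumptions 1–3 there are a constant $C$ and a sequence $\eta_n\to0$ with the following property. For every $t\ge1$ and every $f\in\mathcal M(Ct^{1/z}\rho_L,\,Ct^{1/z}\rho_R,\,Ct^{1/z}\rho_S)$,*
$$
\Pr\Big(\widehat{\mathbf L}=\mathbf L,\ \widehat{\mathbf R}=\mathbf R,\ \widehat{\mathbf S}=\mathbf S,\ \operatorname{sign}\widehat\alpha_j=\operatorname{sign}\alpha_j\text{ for all }j\in\mathbf L\Big)\ge1-Ce^{-t}-\eta_n .
$$
*Any given Hermite coefficient of $m_j$ or $m_{jk}$ whose modulus exceeds $Ct^{1/z}\rho_R$ or $Ct^{1/z}\rho_S$, respectively, is estimated with the correct sign outside a further event of probability $2e^{-t}$.*

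***Remark.*** If $a_L/\rho_L$, $a_R/\rho_R$ and $a_S/\rho_S$ diverge, a slowly increasing $t$ gives consistency uniformly over $\mathcal M(a_L,a_R,a_S)$. In particular, every fixed $f$ is specified consistently. Taking $t=3\log K_n$ gives the signs of $O(K_n^2)$ sufficiently large coefficients at once, which is the form of consistency considered by DGLS.

None of the three thresholds can be lowered, even when the design and the error law are known.

**Theorem 4.3 (Optimality).** *Let the covariates be independent with a density $p$ as in Assumption 3, and suppose that*
$$
\int_T^\infty x^2p(x)\,dx\le CT^3p(T)\qquad(T\ge1).\tag{6}
$$
*Let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$. Assume $Q\ge2$, $P\ge16$ and $\ell=o(n)$, and compute (5) with $z=2$. There is $c>0$ such that the following holds for large $n$. If $a_R,a_S\le c$ and at least one of*
$$
a_L\le c\rho_L,\qquad a_R\le c\rho_R,\qquad a_S\le c\rho_S
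$$
*is satisfied, then every estimator of $(\mathbf L,\mathbf R,\mathbf S)$ errs with probability at least $1/4$ for some $f\in\mathcal M(a_L,a_R,a_S)$.*

***Remark.*** Condition (6) is a regular form of finite variance. It holds for Gaussian, Laplace and logistic laws, and for Student laws with more than two degrees of freedom. The restriction $a_R,a_S\le c$ ensures that the class contains nonlinear and interactive effects.

### 4.3 Asymptotic Normality

We use two estimators of a slope. Let $\widetilde\alpha_j$ be $\widehat W\mathbf Y$ for the contrast $\alpha_j$ in $\widehat{\mathbf Q}$ at level $1$. Next, let $\check g$ minimize
$$
\sum_{i:\,X_{i,\widehat{\mathbf Q}}\in\mathbb I^{\widehat{\mathbf Q}}}\{Y_i-g(X_i)\}^2+n^{-1/2}N(g)^2
$$
over $\mathcal F_{\widehat{\mathbf Q}}$, and write $\check\alpha_j=D_j^0\check g=\sum_iw_iY_i$.

**Theorem 4.4 (Linear Coefficients).** *Suppose the conditions of Theorem 4.2 hold with $t\to\infty$, and let $j\in\mathbf Q$.*

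*(a) If $j$ appears in neither $\mathbf R$ nor $\mathbf S$, then $\|w\|\asymp n^{-1/2}$ with probability tending to one, and $(\check\alpha_j-\alpha_j)/(\widehat\sigma_{\widehat{\mathbf Q}}\|w\|)\xrightarrow{d}N(0,1)$.*

*(b) In all cases, $\widetilde\alpha_j-\alpha_j=O_P(T_L^{-l_1-3/2})$.*

*(c) Under the design and error law of Theorem 4.3, the rate in (b) is minimax optimal, even if it is known that $\mathbf L=\mathbf R=\{j\}$ and $\mathbf S=\emptyset$. Moreover, $\sqrt n\,T_L^{-l_1-3/2}\to\infty$.*

## 5 Explicit Thresholds

We take $z=2$. By Theorems 4.2 and 4.3, the following rates are minimax.

### 5.1 Student-Type Tails

Let $p(x)\asymp(1+|x|)^{-\kappa}$ with $\kappa>3$. The expression in braces in (3) has order $V^{2l_2+2\kappa+1}2^{q\{2l_2+1-\kappa(2l_2-1)\}}$, which decreases geometrically in $q$. Hence $\Psi(V)\asymp V^{2l_2+2\kappa+1}$, and solving (4) gives
$$
\begin{aligned}
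\rho_L&\asymp(\ell/n)^{1/2}+n^{-\frac{2l_1+3}{4l_1+2\kappa}},\\
\rho_R&\asymp(\ell/n)^{\frac{l_1}{2l_1+\kappa}}+(\sqrt\ell/n)^{\frac{l_1}{2l_1+\kappa+1}}+n^{-\frac{2l_2+1}{4l_2+4\kappa+2}},\\
\rho_S&\asymp(\ell/n)^{\frac{l_2}{2l_2+2\kappa}}+(\sqrt\ell/n)^{\frac{l_2}{2l_2+2\kappa+2}} .
\end{aligned}
$$
For $l_1=l_2=3$, $\kappa=5$ and polynomial $P$, the thresholds are $n^{-9/22}$, $n^{-7/34}$ and $(\sqrt\ell/n)^{1/6}$. The first two are set by confusion between functional forms, not by the number of covariates.

### 5.2 Gaussian Tails

For Gaussian $p$ we have $T_L^2\asymp\log n$, $T_R^2\asymp T_S^2\asymp\log(n/\ell)$ and $\log\Psi(V)\asymp V^{2+1/l_2}$. Therefore
$$
\rho_L\asymp(\ell/n)^{1/2}+(\log n)^{-(2l_1+3)/4},\qquad
\rho_R\asymp\{\log(n/\ell)\}^{-l_1/2},\qquad
\rho_S\asymp\{\log(n/\ell)\}^{-l_2/2}.
$$
With Gaussian covariates, no method can specify all effects of polynomially small size.

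## 6 Conclusion

The DGLS model can be specified consistently with nearly exponentially many covariates, under a one-sided condition on low-dimensional densities. The signal strengths (5) are sufficient, and for sub-Gaussian errors and regular tails they are necessary up to constants.

Our procedure differs from the Specification LASSO. It requires bounds on smoothness and sparsity, and its cost grows quickly with $Q$. We leave open whether a single convex program attains (5), as well as the exact constants and the optimal rates when $l_1>l_2$.

## Appendix A: Technical Lemmas

We use two published inequalities. The first is the Hanson–Wright inequality of Sambale (2023). Under Assumption 1, conditionally on $\mathbf X$, for every symmetric matrix $G$ and $t\ge1$,
$$
|\boldsymbol\epsilon^\top G\boldsymbol\epsilon-\sigma^2\operatorname{tr}G|\le C_zK_0^2\big(\sqrt t\,\|G\|_F+t^{2/z}\|G\|\big)\tag{A-1}
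$$
with probability at least $1-2e^{-t}$. Taking $G=aa^\top$ gives, with the same probability,
$$
|a^\top\boldsymbol\epsilon|\le Ct^{1/z}\|a\|.\tag{A-2}
$$

The second is Theorem 7.7.1 of Tropp (2015). Let $Z_i$ be independent centred symmetric matrices with $\lambda_{\max}(Z_i)\le\Lambda$ and $\sum_iEZ_i^2\preceq\Sigma$. For $s\ge\|\Sigma\|^{1/2}+\Lambda/3$,
$$
\Pr\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge s\Big\}\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+\Lambda s/3}\Big).\tag{A-3}
$$

**Lemma A.1.** *Let $\mathbf Q\subset A$, $|A|\le2Q$ and $r=r_t(D)<\infty$. There is $C_0=C_0(z,K_0,Q,B,l_1,l_2)$ such that, conditionally on $\mathbf X$, with probability at least $1-8e^{-t}$,*
$$
\big|\Gamma-\|Df\|^2\big|\le\tfrac12\|Df\|^2+C_0r^2 .
$$
*On this event, $D$ is not detected if $Df=0$, and is detected if $\|Df\|^2>4C_0r^2$. For each fixed unit vector $\phi$, we also have $|\langle\widehat W\mathbf Y-Df,\phi\rangle|\le Cr$ with probability at least $1-2e^{-t}$.*

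***Proof.*** We first bound the error of $\widehat\sigma_A^2$. Take $g=f$ for an upper bound, and use $N(g)^2\ge N(g-f)^2/2-B^2$ for a lower bound. This gives
$$
\min_{h\in\mathcal F_A}\Big\{\|\boldsymbol\epsilon-h(\mathbf X)\|^2+\tfrac{\sqrt n}2N(h)^2\Big\}-\sqrt nB^2\le n\widehat\sigma_A^2\le\|\boldsymbol\epsilon\|^2+\sqrt nB^2 .
$$
By Sobolev embedding, the functions in $\mathcal F_A$ with no affine part form a Hilbert space under $N$ with a bounded reproducing kernel. Let $\mathbb K$ be its kernel matrix, so that $\operatorname{tr}\mathbb K\le Cn$. Let $\Pi$ project onto the sample values of affine functions of $x_A$, and put $\mathbb K'=(I-\Pi)\mathbb K(I-\Pi)$. The minimum above equals $\|\boldsymbol\epsilon\|^2-\boldsymbol\epsilon^\top H\boldsymbol\epsilon$, where
$$
H=\Pi+\mathbb K'\big(\mathbb K'+\tfrac{\sqrt n}2I\big)^{-1},\qquad0\preceq H\preceq I,\qquad\operatorname{tr}H\le C\sqrt n .
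$$
Applying (A-1) to $I$ and to $H$ gives
$$
|\widehat\sigma_A^2-\sigma^2|\le C\big(\sqrt{t/n}+t^{2/z}/n\big).\tag{A-4}
$$
For $G=\widehat W^*\widehat W$ we have $\operatorname{tr}G\le\min(\sqrt n\|G\|_F,\ n\|G\|)$. Hence $|\widehat\sigma_A^2-\sigma^2|\operatorname{tr}G\le Cr^2$.

Now put $\mu=\widehat Wf(\mathbf X)$, so that $\|\mu-Df\|\le r$. Then
$$
\Gamma=\|\mu\|^2+2(\widehat W^*\mu)^\top\boldsymbol\epsilon+(\boldsymbol\epsilon^\top G\boldsymbol\epsilon-\sigma^2\operatorname{tr}G)+(\sigma^2-\widehat\sigma_A^2)\operatorname{tr}G .
$$
By (A-2) and (A-1), the second and third terms have modulus at most $Cr\|\mu\|$ and $Cr^2$. Thus $|\Gamma-\|Df\|^2|\le Cr\|Df\|+Cr^2$, which implies the first claim. The last claim follows from the bias bound and (A-2) with $a=\widehat W^*\phi$. ∎

The next lemma removes an unknown affine term. Let $\Pi_T$ be the orthogonal projection onto $\mathcal V_T$. Let $J_Tg$ be the least-squares affine fit to $g$ on $[T/2,T]$, extended to $[-T,T]$ and set to zero elsewhere. The operator $M_T=\Pi_T-J_T$ uses only the values of $g$ on $[-T,T]$, maps into $\mathcal V_T$, and annihilates affine functions.

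**Lemma A.2.** *For $1\le l\le l_2$ the following hold.*

*(a) $\|M_T\|\le C$ and $\|g-M_Tg\|\le CT^{-l}\|g\|_{(l)}$.*

*(b) $\|m-(M_T\otimes M_T)m\|\le CT^{-l}\|m\|_{(l)}$ for bivariate $m$.*

*(c) If $T_q=2^qV$, then $\big\|\sum_q(I-M_{T_q})h_q\big\|^2\le C\sum_qT_q^{-2l}\|h_q\|_{(l)}^2$.*

***Proof.*** By scaling, $\|J_Tg\|_\infty\le CT^{-1/2}\|g\|_{L^2[T/2,T]}$, so $M_T$ is uniformly bounded. Use the Poincaré inequality on each cell and the weight $|x|^{2l}$ on $|x|\ge T/2$. We obtain
$$
\|g-\Pi_Tg\|\le CT^{-l}\|g\|_{(l)},\qquad\|J_Tg\|_\infty\le CT^{-l-1/2}\|g\|_{(l)},
$$
which proves (a). For (b), write $I-M_T\otimes M_T=(I-M_T)\otimes I+M_T\otimes(I-M_T)$ and apply (a) to the sections of $m$.

For (c), put $e_q=T_q^{-l}\|h_q\|_{(l)}$ and let $q\le q'$. Since the spaces are nested,
$$
|\langle(I-\Pi_{T_q})h_q,(I-\Pi_{T_{q'}})h_{q'}\rangle|=|\langle(I-\Pi_{T_{q'}})h_q,(I-\Pi_{T_{q'}})h_{q'}\rangle|\le C2^{-l(q'-q)}e_qe_{q'} .
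$$
The sup-norm bound gives $|\langle J_{T_q}h_q,J_{T_{q'}}h_{q'}\rangle|\le C2^{-(q'-q)/2}e_qe_{q'}$. Both double sums are at most $C\sum_qe_q^2$. ∎

The third lemma reconstructs the regression function on a box.

**Lemma A.3.** *Let $|A|\le2Q$, and let $\mathbb B\subset\mathbb R^A$ be a bounded box with sides of length at least $1/2$. Suppose the law of $X_A$ dominates $\nu/n$ times Lebesgue measure on $\mathbb B$. For $u\ge1$ and $y\in\mathbb R^n$, let $\mathcal Ry$ minimize*
$$
\sum_{i:\,X_{i,A}\in\mathbb B}\{y_i-g(X_i)\}^2+\nu u^{-2}N(g)^2
$$
*over $\mathcal F_A$. With probability at least $1-Cu|\mathbb B|e^{-c\nu/u}$, this defines a linear map $\mathcal R:\mathbb R^n\to L^2(\mathbb B)$ with*
$$
\|\mathcal R\|^2\le2/\nu,\qquad\|\mathcal Rg(\mathbf X)-g\|_{L^2(\mathbb B)}\le\sqrt2\,N(g)/u\quad\text{for all }g\in\mathcal F_A .
$$

***Proof.*** The norm $\|g\|_*^2=\int_{\mathbb B}g^2+u^{-2}N(g)^2$ makes $\mathcal F_A$ a separable Hilbert space. We claim that
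$$
\sup_{\mathbb B}g^2\le\Lambda\|g\|_*^2,\qquad\Lambda=Cu.\tag{A-5}
$$
Each point of $\mathbb B$ lies in a cube of side $1/2$ inside the closure of $\mathbb B$. Take the Lebesgue ANOVA decomposition of $g$ on that cube, and put $a=\|g\|_{L^2(\mathbb B)}$. By orthogonality, each term has $L^2$ norm at most $Ca$.

A bivariate term is a doubly centred interaction, so its $H^2$ norm is at most $CN(g)$. A univariate term is a centred linear function plus a function of $H^1$ norm at most $CN(g)$. The slope of the linear function, and hence the $H^1$ norm of the whole term, is therefore at most $C\{a+N(g)\}$. Agmon's inequality on a cube of dimension $d\in\{1,2\}$ reads $\|h\|_\infty^2\le C\|h\|_{L^2}\|h\|_{H^d}$. It gives $g^2\le Ca\{a+N(g)\}\le Cu\|g\|_*^2$, which is (A-5).

Let $\omega\in[0,1]$ be the density of $(\nu/n)1_{\mathbb B}\,dx$ with respect to the law of $X_A$. Fix a finite-dimensional subspace of $\mathcal F_A$ containing the constants, with reproducing kernel $k_x$. Put
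$$
\xi_i=\omega(X_i)\,k_{X_i}\otimes k_{X_i},\qquad\mathcal C=\int_{\mathbb B}k_x\otimes k_x\,dx .
$$
Then $0\preceq\xi_i\preceq\Lambda I$, $\sum_iE\xi_i=\nu\mathcal C$ and $\operatorname{tr}\mathcal C\le\Lambda|\mathbb B|$. Also $\|\mathcal C\|=1$, because constants are not penalized.

Apply (A-3) with $Z_i=E\xi_i-\xi_i$, $\Sigma=\Lambda\nu\mathcal C$ and $s=\nu/2$. This is permitted when $\nu/\Lambda$ exceeds an absolute constant, and otherwise the claimed probability bound is trivial. With the stated probability, $\sum_i\xi_i\succeq\nu\mathcal C-(\nu/2)I$, and hence
$$
\mathcal E(g,g):=\sum_{i:\,X_{i,A}\in\mathbb B}g(X_i)^2+\nu u^{-2}N(g)^2\ge\frac\nu2\|g\|_*^2.\tag{A-6}
$$
The probability bound does not depend on the subspace. Taking increasing subspaces with dense union and using (A-5) extends (A-6) to $\mathcal F_A$.

On this event the minimizer is unique and solves $\mathcal E(\mathcal Ry,h)=\sum_{X_{i,A}\in\mathbb B}y_ih(X_i)$ for all $h$. Choosing $h=\mathcal Ry$ gives $\mathcal E(\mathcal Ry,\mathcal Ry)\le\|y\|^2$. For $e=g-\mathcal Rg(\mathbf X)$, the same equations give $\mathcal E(e,e)\le\nu u^{-2}N(g)N(e)$, and so $\mathcal E(e,e)\le\nu u^{-2}N(g)^2$. Both conclusions now follow from (A-6). ∎

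**Lemma A.4.** *Let the errors be Gaussian and independent of $X$. Let $\psi_i$ be finitely many functions with disjoint supports such that $\|\psi_i\|_\infty^2\le\min(\sigma^2,v_i)$ and $nE\psi_i(X)^2\le v_i$. Let $\mathbb P_0$ be the law of the sample under $f_0$, and let $\overline{\mathbb P}$ be its law under $f_0+\sum_i\pm\psi_i$ with independent uniform signs. Then*
$$
\mathrm{KL}(\overline{\mathbb P}\,\|\,\mathbb P_0)\le C\min\Big(\sum_iv_i,\ \sum_iv_i^2\Big).
$$

***Proof.*** Let $\zeta_i$ be independent uniform signs. The Gaussian likelihood formula and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$
E_0\Big(\frac{d\overline{\mathbb P}}{d\mathbb P_0}\Big)^2
=E_\zeta\Big\{E_X\exp\Big(\sigma^{-2}\sum_i\zeta_i\psi_i^2\Big)\Big\}^n
\le E_\zeta\exp\Big(\sum_i\frac{\zeta_i\,nE\psi_i^2}{\sigma^2}+\sum_i\frac{nE\psi_i^4}{\sigma^4}\Big).
$$
Now $nE\psi_i^4\le\min(\sigma^2v_i,v_i^2)$ and $\log\cosh y\le\min(|y|,y^2/2)$. By Jensen's inequality, the divergence is at most the logarithm of the left side. ∎

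## Appendix B: Proofs

### B.1 Proof of Proposition 4.1

The Hermite functions satisfy $-\phi_k''+x^2\phi_k=(2k+1)\phi_k$. A unit vector $g$ in the span of the first $K$ therefore has $\|g'\|^2\le2K$, and $g(x)^2\le\|g\|\|g'\|\le\sqrt{2K}$. Maximizing over $g$ gives $\sum_{k<K}\phi_k(x)^2\le\sqrt{2K}$ for every $x$.

A univariate diagonal block of $\mathbf V_{11}$ thus has order $K$ and trace at most $\sqrt{2K}$. An interaction block has order $K^2$ and trace at most $2K$. The smallest eigenvalue of $\mathbf V_{11}$ is at most the average diagonal entry of either block. ∎

### B.2 Proof of Theorem 4.2

We bound each radius by exhibiting a map $W$ in (2). Every $W$ below has an admissible range, since (3) and (4) force the scales used to be at most $n$. Write $\mathrm{Av}$ for averaging over all coordinates of a box other than $x_j$, or other than $(x_j,x_k)$ when the contrast is bivariate.

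**(i) The contrasts of Step 1.** Let $A=\mathbf Q\cup A'$ with $|A'|\le Q$. Apply Lemma A.3 as follows, where all unlisted sides of the box equal $\mathbb I$.

| Contrast | Listed sides | $\nu$ | $u$ | $W$ | Rank of $W$ |
|---|---|---|---|---|---|
| $D_j^0$ | none | $cn$ | $\sqrt{n/\ell}$ | $D_j^0\mathcal R$ | $1$ |
| $D_j^1$ | $[-T_R,T_R]$ | $cnp(T_R)$ | $T_R^{l_1}$ | $M_{T_R}\mathrm{Av}\,\mathcal R$ | $\le CT_R^2$ |
| $D_{jk}^2$ | $[-T_S,T_S]^2$ | $cnp(T_S)^2$ | $T_S^{l_2}$ | $(M_{T_S}\otimes M_{T_S})\mathrm{Av}\,\mathcal R$ | $\le CT_S^4$ |

In each row, $\nu\ge c\ell u^2$, $|\mathbb B|\le Cu$ and $u\to\infty$. There are at most $(P+1)^Q$ sets $A$. The total failure probability for a row is therefore at most $Cu^2e^{Q\ell-c\ell u}\to0$.

Let $g\in\mathcal F_A$ with $N(g)\le B$. In the second row, $\mathrm{Av}\,g$ equals $D_j^1g$ plus an affine function, and $\|D_j^1g\|_{(l_1)}\le C$ because $l_1\le l_2$. In the third row, $\mathrm{Av}\,g$ equals $D_{jk}^2g$ plus an additive function, which $M_{T_S}\otimes M_{T_S}$ annihilates. Lemmas A.2 and A.3 give, in every row,
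$$
b(W)\le C/u,\qquad\|G\|\le C/\nu,\qquad\|G\|_F\le C\sqrt{\operatorname{rank}W}/\nu .
$$
Since $t_1\le(Q+1)t\ell$, the definitions (4) yield
$$
r_{t_1}(D_j^0)\le Ct^{1/z}\sqrt{\tau/n},\qquad
r_{t_1}(D_j^1)\le Ct^{1/z}T_R^{-l_1},\qquad
r_{t_1}(D_{jk}^2)\le Ct^{1/z}T_S^{-l_2}.\tag{A-7}
$$

**(ii) The slope.** From now on, the constructions use $A=\mathbf Q$. Put $T=T_L$, and take the box with $j$th side $[T/2,T]$ and all other sides $\mathbb I$. Lemma A.3 applies with $\nu=cT^{2l_1}$ and $u=T^{l_1}$, and its failure probability tends to zero.

Let $Wy$ be the least-squares slope of $\mathrm{Av}\,\mathcal Ry$ on $[T/2,T]$. The slope functional has norm $CT^{-3/2}$. For $N(g)\le B$, the function $\mathrm{Av}\,g$ is a constant plus $\alpha_jx+D_j^1g$, and $\|D_j^1g\|_{L^2[T/2,T]}\le CT^{-l_1}$. Both $b(W)$ and $\|W\|$ are therefore at most $CT^{-l_1-3/2}$, and
$$
r_t(\alpha_j)\le Ct^{1/z}T_L^{-l_1-3/2}.\tag{A-8}
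$$

**(iii) The univariate effect.** We have $m_j=D_j^1f-\sum_{k\ne j}E_{jk}f$, where $E_{jk}f=\int_{\mathbb I}m_{jk}(\cdot,y)\,dy$. The radius increases with $t$. It is also subadditive in the contrast, since $\|G\|_F^{1/2}$ is the Schatten 4-norm of $W$. In view of (A-7), the bound $r_t(m_j)\le Ct^{1/z}\rho_R$ will follow from
$$
r_t(E_{jk})\le Ct^{1/z}V^{-l_2-1/2},\qquad V=V_R.\tag{A-9}
$$

*Construction.* Let $(T_q,U_q)$, $0\le q\le\bar q$, be the pairs in (3), and put $I_q=(U_q/2,U_q]$. Add one more index by setting $(T_{\bar q+1},U_{\bar q+1})=(T_{\bar q},U_{\bar q})$ and $I_{\bar q+1}=\mathbb I$. The intervals $I_q$ are disjoint, and $|I_q|\asymp U_q$ for all $q\le\bar q+1$.

Let $\mathbb B_q$ have $j$th side $[-T_q,T_q]$, $k$th side $I_q$, and other sides $\mathbb I$. Lemma A.3 provides maps $\mathcal R_q$ with
$$
\nu_q=cnp(T_q)p(U_q)\ge cT_q^{2l_2+1},\qquad u_q=T_q^{l_2+1},
$$
where the inequality uses $\Psi(V)\le n$. The total failure probability is at most $C\sum_qT_q^{l_2+3}\exp(-cT_q^{l_2})$, which tends to zero. Let $\mathrm{Av}_q$ average over all coordinates of $\mathbb B_q$ except $x_j$. Its norm is $|I_q|^{-1/2}$. Define
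$$
W=\sum_{q=0}^{\bar q}M_{T_q}\big(\mathrm{Av}_{q+1}\mathcal R_{q+1}-\mathrm{Av}_q\mathcal R_q\big).
$$

*Bias.* Let $N(g)\le B$, let $m$ be the $(j,k)$ interaction of $g$, and put $g_q=|I_q|^{-1}\int_{I_q}m(\cdot,y)\,dy$. Thus $g_{\bar q+1}=E_{jk}g$. Replacing each $\mathcal R_qg(\mathbf X)$ by $g$ changes $Wg(\mathbf X)$ by at most $C\sum_qu_q^{-1}\le CV^{-l_2-1}$.

The difference $\mathrm{Av}_{q+1}g-\mathrm{Av}_qg$ equals $g_{q+1}-g_q$ plus a constant. After the replacement, the sum is therefore
$$
E_{jk}g-g_0-\sum_{q=0}^{\bar q}(I-M_{T_q})(g_{q+1}-g_q).
$$
Since $y>V/2$ on $I_0$, we have $\|g_0\|^2\le CV^{-2l_2-1}$. Put $\beta_q^2=\int_{I_q}\|m(\cdot,y)\|_{(l_2)}^2dy$. Then $\|g_q\|_{(l_2)}^2\le C\beta_q^2/U_q$, and disjointness gives $\sum_q\beta_q^2\le B^2$. By Lemma A.2(c), the last sum has squared norm at most
$$
C\sum_{q\le\bar q}\frac{\beta_q^2+\beta_{q+1}^2}{T_q^{2l_2}U_q}\le CV^{-2l_2-1}.
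$$
Hence $b(W)^2\le CV^{-2l_2-1}$.

*Variance.* Group the terms of $W$ by box, as $W=\sum_{q\le\bar q+1}W_q$. The maps $W_q$ use disjoint sets of observations and have range in $\mathcal V_{T_q}$. They satisfy $\|W_q\|^2\le Cd_q$ with $d_q=1/(\nu_qU_q)$. It follows that
$$
WW^*=\sum_qW_qW_q^*\preceq C\sum_qd_q\Pi_{T_q}.
$$
Since $\min(T_q,T_{q'})^2\le C2^{-|q-q'|}T_qT_{q'}$,
$$
\|G\|_F^2\le C\sum_{q,q'}d_qd_{q'}\min(T_q,T_{q'})^2\le C\sum_q(d_qT_q)^2\le CV^{-2(2l_2+1)}\frac{\Psi(V)^2}{n^2}.
$$
Thus $\|G\|\le\|G\|_F\le CV^{-2l_2-1}$, which proves (A-9).

**(iv) Conclusion.** Let $\eta_n$ bound the total failure probability in (i)–(iii). It does not depend on $t$ or $f$. Apply Lemma A.1 to the level-$t_1$ tests in all sets $\mathbf Q\cup A'$ and to the level-$t$ tests in $\mathbf Q$. Its conclusions hold simultaneously outside an event of probability $C(P+1)^Qe^{-t_1}+Ce^{-t}\le Ce^{-t}$.

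On the remaining event, no irrelevant variable is flagged in any set $\mathbf Q\cup A'$, so $\mathbf Q$ passes. If the constant in the theorem is large enough, (A-7) shows that every $j\in\mathbf Q$ is flagged in each such set:

- If $j$ belongs to an interaction, the corresponding $D_{jk}^2$ is detected.
- If it does not and $j\in\mathbf R$, then $D_j^1f=m_j$ is detected.
- Otherwise $D_j^0f=\alpha_j$ is detected.

A set that omits a member of $\mathbf Q$ therefore fails, on taking $A'=\mathbf Q$. Hence $\widehat{\mathbf Q}=\mathbf Q$.

By (A-7)–(A-9), the radii in Step 2 are at most constant multiples of $t^{1/z}\rho_L$, $t^{1/z}\rho_R$ and $t^{1/z}\rho_S$. Lemma A.1 shows that exactly the nonzero components are detected. Its last assertion, with $\phi=1$ or $\phi$ a Hermite basis function, gives the signs. ∎

### B.3 Proof of Theorem 4.3

It suffices to treat the five terms in (5) separately. Below, $\gamma>0$ is a small constant, and $c$ is chosen after $\gamma$. We use two standard reductions.

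- Suppose $M=\lfloor P/2\rfloor$ mixtures have distinct specifications, and each has divergence at most $C\gamma^2\ell$ from a common law. Fano's inequality bounds the error probability below by $1-(C\gamma^2\ell+\log2)/\log M\ge1/4$.
- Suppose two mixtures have distinct specifications and divergence at most $1/2$. Pinsker's inequality bounds the error probability below by $1/4$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$. For $0\le i<T^2$, put $\varphi_{T,i}(x)=\sqrt T\varphi(T(x-T)-i)$. These functions have disjoint supports in $(T,2T)$, and $E\varphi_{T,i}(X_1)^2\le p(T)$. Every linear combination $g$ of them, or of their tensor products, satisfies $\|g\|_{(l)}\le CT^l\|g\|$.

**(i) The term $\sqrt{\ell/n}$.** Take $f=\gamma\sqrt{\ell/n}\,x_j$ for $j\le M$. By (6) the covariates have finite variance, so the divergence from $f=0$ is at most $C\gamma^2\ell$. Fano's inequality applies.

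**(ii) The terms $T_R^{-l_1}$ and $T_S^{-l_2}$.** Let $(d,l,T)$ be $(1,l_1,2T_R)$ or $(2,l_2,2T_S)$. By maximality in (4),
$$
np(T)^d<T^{2l}(\ell+T^d\sqrt\ell).
$$
Choose $M$ disjoint groups of $d$ variables. For one group, let the $\psi_i$ be the $T^{2d}$ functions obtained by multiplying the $d$-fold tensor products of the $\varphi_{T,i}$ by $\gamma T^{-l-d}$. Then $f=\sum_i\pm\psi_i$ is a single component of norm $\gamma T^{-l}$, and $N(f)\le C\gamma\le B$.

Lemma A.4 applies with $f_0=0$ and $v_i=C\gamma^2T^{-2d}(\ell+T^d\sqrt\ell)$. If $T^d\le\sqrt\ell$, then $\sum_iv_i\le C\gamma^2\ell$. Otherwise $\sum_iv_i^2\le C\gamma^4\ell$. Fano's inequality applies in both cases.

**(iii) The term $T_L^{-l_1-3/2}$.** Put $T=2T_L$ and $\alpha=\gamma T^{-l_1-3/2}$. Fix $m^\circ\in C_c^\infty(\mathbb R)$ with $\|m^\circ\|_{(l_1)}=B/2$. Compare
$$
f_0=m^\circ(x_1),\qquad f_1=\alpha x_1+\{m^\circ(x_1)-\alpha x_1\chi(x_1/T)\}.
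$$
Since $\|\alpha x\chi(x/T)\|_{(l_1)}\le C\gamma$, both functions satisfy Assumption 2, and both nonlinear components have norm at least $c$. The two sets $\mathbf L$ differ. By (6) and maximality of $T_L$, the divergence is at most
$$
Cn\alpha^2\int_T^\infty x^2p(x)\,dx\le C\gamma^2T^{-2l_1}np(T)\le C\gamma^2 .
$$
Pinsker's inequality applies.

**(iv) The term $V_R^{-l_2-1/2}$.** Put $V=2V_R$, so that $\Psi(V)>n$, and use the pairs $(T_q,U_q)$ in (3). Define
$$
\pi_q=\min\Big\{1,\frac{T_q^{2l_2+1}}{np(T_q)p(U_q)}\Big\},\qquad
\bar\pi=\sum_q\pi_q^2,\qquad
a_q^2=\frac{\gamma^2\pi_q^2}{\bar\pi\,T_q^2V^{2l_2+1}} .
$$
The inequality $\Psi(V)>n$ implies $\bar\pi\ge1$. Let $h_q=a_q\sum_i\pm\varphi_{T_q,i}$ with independent signs, and fix $m^\circ\in C_c^\infty(\mathbb R^2)$ with $\|m^\circ\|_{(l_2)}=B/2$. Compare $f_0=m^\circ(x_1,x_2)$ with the function $f$ whose components are
$$
m_1=\sum_qh_q,\qquad m_{12}=m^\circ-\sum_qh_q(x_1)\chi(x_2/U_q).
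$$
The $h_q$ have disjoint supports, so $\|m_1\|=\gamma V^{-l_2-1/2}$. Since $l_1\le l_2$ and $1\le U_q\le T_q$,
$$
\|m_1\|_{(l_1)}^2+\|m_{12}-m^\circ\|_{(l_2)}^2\le C\sum_q\|h_q\|^2T_q^{2l_2}U_q=C\gamma^2 .
$$
Both hypotheses therefore lie in the class. They have $\mathbf R=\emptyset$ and $\mathbf R=\{1\}$, respectively.

The difference $f-f_0$ is a random-sign sum of the functions $\psi_{qi}=a_q\varphi_{T_q,i}(x_1)\{1-\chi(x_2/U_q)\}$. Condition (6) gives $\Pr(|X_2|>U)\le CUp(U)$ for $U\ge1$. Also $np(T_q)p(U_q)\le T_q^{2l_2+1}/\pi_q$. Hence both $nE\psi_{qi}^2$ and $\|\psi_{qi}\|_\infty^2$ are at most
$$
v_{qi}=\frac{Ca_q^2T_qV^{2l_2+1}}{\pi_q}=\frac{C\gamma^2\pi_q}{\bar\pi T_q}\le\sigma^2 .
$$
There are $T_q^2$ indices $i$ for each $q$, so $\sum_{q,i}v_{qi}^2\le C\gamma^4/\bar\pi\le C\gamma^4$. Lemma A.4 and Pinsker's inequality complete the proof. ∎

### B.4 Proof of Theorem 4.4

Since $\Pr(\widehat{\mathbf Q}=\mathbf Q)\to1$, we may analyse the estimators computed with the deterministic set $\mathbf Q$.

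(a) The fit $\check g$ is the one in Lemma A.3 with $\mathbb B=\mathbb I^{\mathbf Q}$, $\nu=cn$ and $u\asymp n^{3/4}$. The event of that lemma has probability tending to one. On it, the conditional bias of $\check\alpha_j$ is $O(n^{-3/4})$, because $D_j^0f=\alpha_j$.

Let $h\in\mathcal F_{\mathbf Q}$ satisfy $\mathcal E(h,\cdot)=D_j^0$. The normal equations give $w_i=h(X_i)1\{X_{i,\mathbf Q}\in\mathbb B\}$. By (A-6),
$$
\frac\nu2\|h\|_*^2\le\mathcal E(h,h)=D_j^0h\le C\|h\|_*,
$$
so $\|h\|_*\le C/n$ and $\|w\|^2\le\mathcal E(h,h)\le C/n$. By (A-5), $\max_iw_i^2\le Cn^{-5/4}$.

The fit reproduces affine functions, so $\sum_iw_iX_{ij}=1$. Since $|X_{ij}|\le1/2$ whenever $w_i\ne0$, this gives $\|w\|^2\ge4/n$. Thus $\max_i|w_i|/\|w\|\to0$, and the bias is negligible. Lyapunov's theorem, applied conditionally on $\mathbf X$, together with (A-4) proves the claim.

(b) By (A-8) with $t=1$, the conditional mean squared error is at most $CT_L^{-2l_1-3}$ with probability tending to one.

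(c) Relabel so that $j=1$, and add the same positive multiple of $x_1$ to both functions in part (iii) of Section B.3. They now have the same specification, slopes that differ by $\gamma(2T_L)^{-l_1-3/2}$, and divergence at most $1/2$. Under one of them, any estimator misses the slope by at least half this difference with probability at least $1/4$.

Finally, (4) gives $nT_L^{-2l_1-3}\ge1/\{T_L^3p(T_L)\}$. This tends to infinity because $T^3p(T)\le8\int_{T/2}^Tx^2p(x)\,dx\to0$. ∎
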